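# How Many Donors Do Correlated Synthetic Controls Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Correlated Synthetic Controls (CSC) estimator of Moev (2025) makes each donor weight an affine function of the treated unit's covariates. We ask how many donors this restriction requires, and find a sharp threshold. Take a Gaussian randomised experiment with $n_1$ treated units and $n_0=n_1^{\gamma}$ donors, and let $\rho_k$ be the canonical correlations between covariates and demeaned pre-treatment outcomes. CSC reproduces the regression of those outcomes on the covariates when $\gamma>(\sum_k\rho_k)^2$, and fails when the inequality is reversed. The convex hull condition needs only $\gamma>\max_k\rho_k^2$. Below the threshold, CSC converges to a nuclear-norm-constrained regression and is inconsistent for the average treatment effect, although treatment is random. Above it, we find the exact exponent of the convergence rate. Quadratic weights move the threshold to exactly $\sum_k\rho_k^2$. The threshold theory also covers every polynomial degree, selection on unobservables, and many binary covariates.

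## 1 Introduction

A synthetic control (SC) can match a treated unit when that unit lies in the convex hull of the donors. With a short panel and a large donor pool, this is a mild requirement. The CSC estimator of Moev (2025) is designed for such panels. It links the SCs of many treated units by making every donor weight affine in the treated unit's covariates. Is a large convex hull still enough once the weights are linked in this way?

We show that it is not. An affine weight must stay non-negative at the most unusual treated unit, so its slope must be small. To make the SCs vary with the covariates, CSC must then use donors with extreme outcomes. Such donors are rare, and all directions of heterogeneity draw on the same unit total of weight.

We make three contributions. Firstly, we prove a finite-sample dichotomy. Either CSC reproduces the least squares regression of the treated units' pre-treatment outcomes on their covariates, or its effective number of donors obeys a bound that does not depend on the size of the pool.

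Secondly, we locate the boundary between the two cases. For weights of degree $m$, the largest effective number of donors among all solutions is

$$n_1^{(\gamma-N_m(G)^2)_++o_p(1)}.$$

Here $G$ is the standardised regression slope and $N_m$ is a matrix norm. We show that $N_1$ is the nuclear norm and $N_2$ is the Frobenius norm, and we determine every other $N_m$ up to absolute constants.

Thirdly, we derive the consequences for treatment effects. Below the threshold, affine CSC behaves like nuclear-norm regression and quadratic CSC like ridge regression, with the tuning parameter set by the sample sizes. This shrinkage appears as spurious heterogeneity in the estimated effects. In a randomised experiment, CSC matches the rate exponent of Difference-in-Differences (DiD) only when $\gamma\ge 1+N_m(G)^2$.

Section 2 gives an example with four donors. Section 3 reviews earlier work and defines the estimator. Section 4 states the results and Section 5 concludes. Appendix A checks the assumptions in examples and lists the published results we use. Appendix B contains the proofs.

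## 2 Motivating Example

Suppose that treated cities are small or large, and coastal or inland. Code the four equally frequent types as $x\in\{-1,1\}^2$. With three pre-treatment periods, a demeaned outcome path is a point $z\in\mathbb R^2$. Let a city of type $x$ have path $z=x$, and let four donors have paths $z_j\in\{-1,1\}^2$. Outcomes are then exactly linear in the covariates, and every treated city has an identical donor.

CSC uses weights $w_j(x)=\omega_j+\alpha_j'x$. Non-negativity at all four types means $|\alpha_{j1}|+|\alpha_{j2}|\le\omega_j$. The synthetic path has slope $C=\sum_jz_j\alpha_j'$, so

$$\operatorname{tr}C=\sum_j\alpha_j'z_j\le\sum_j\omega_j=1.$$

The true slope is the identity, whose trace is 2. The closest matrix with trace at most 1 is $I/2$, and the weights $w_j(x)=(2+z_j'x)/8$ attain it. CSC therefore recovers half of each difference between types.

Adding donors inside the square changes nothing. The fit improves only if we add donors that are more extreme than every treated city. The rest of the paper measures how extreme they must be.

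## 3 Estimator Construction

### 3.1 Related work

CSC extends the method of Abadie, Diamond and Hainmueller (2010) to many treated units. Other extensions are due to Abadie and L'Hour (2021) and Ben-Michael, Feller and Rothstein (2022). Moev (2025) bounds the error of CSC under an Exact Fit assumption, but gives no condition on the donor pool under which it holds. Arkhangelsky and Hirshberg (2023) develop large-sample theory for a single pooled weight vector.

For one target, sparsity outside the convex hull is well understood (Abadie and L'Hour, 2021; Abadie and Shang, 2026). So are the shape of a Gaussian hull (Geffroy, 1961) and the chance that a random hull contains a given point (Hayakawa, Lyons and Oberhauser, 2021). These results do not treat weights that are linked across targets.

The deterministic obstruction in Section 2 is known in other terms. It is the gap between minimal and maximal tensor products of cones (Aubrun, Lami, Palazuelos and Plávala, 2021), and it makes linear certificates of polytope containment conservative (Sadraddini and Tedrake, 2019). Aubrun, Müller-Hermes and Plávala (2022) prove convergence of a related hierarchy of higher degrees. Winter and Baumbach (2026) characterise the polytopes with polynomial barycentric coordinates.

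Our formula for $N_1$ is the classical description of the nuclear norm as a projective tensor norm. The argument for $N_2$ is in the spirit of dilation theory (Passer, Shalit and Solel, 2018). We also use the link between hypercontractivity and positive cubature exploited by Hayakawa, Oberhauser and Lyons (2022). To our knowledge, the donor threshold, its statistical consequences, the identity for $N_2$ and the dimension-free bounds for $N_m$ are new.

### 3.2 Set-up

Index treated units by $i=1,\dots,n_1$ and donors by $j=1,\dots,n_0$. There are $T_0\ge2$ pre-treatment periods and one post-treatment period $T$. Treated unit $i$ has covariates $x_i\in\mathbb R^K$.

Let $\mathcal P_m$ be the space of polynomials of degree at most $m\ge1$, viewed as functions on the support of $x$, and let $M$ be its dimension. Weights $w_j\in\mathcal P_m$ are *feasible* if

$$w_j(x_i)\ge0\quad\text{and}\quad\sum_jw_j(x_i)=1\qquad\text{for all }i,j.$$

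CSC minimises

$$\sum_i\sum_{t\le T_0}\Big(y_{it}-\eta_i-\sum_jw_j(x_i)y_{jt}\Big)^2$$

over intercepts $\eta_i$ and feasible weights. Moev's estimator is the case $m=1$. Larger $m$ amounts to adding powers and interactions to the covariates.

Put $d=T_0-1$. Let $H$ be a $d\times T_0$ matrix whose rows are orthonormal and orthogonal to the vector of ones. For each unit, let $z=Hy^{pre}$. After eliminating the intercepts, the objective is

$$\sum_i|z_i-g_w(x_i)|^2,\qquad g_w(x)=\sum_jw_j(x)z_j.$$

Call the design *identified* if no non-zero element of $\mathcal P_m$ vanishes at every $x_i$. Let $\hat g\in\mathcal P_m^d$ be the unconstrained least squares fit of $z_i$ on $x_i$. CSC projects $\hat g$ onto the convex set of attainable maps $g_w$, so all solutions share the same $g_w$.

**Definition 1 (Full Fit).** CSC has *full fit* if $g_w=\hat g$ at its solutions.

Moev's Exact Fit requires $g_w(x_i)=z_i$ for every $i$, which implies full fit. Our necessary conditions therefore apply to that assumption too.

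For each unit, let $\Delta$ be $y_T$ minus the pre-treatment mean. Write $\bar p=n_1^{-1}\sum_ip(x_i)$ for any function $p$. The estimated individual effects and their average are

$$\hat\tau_i=\Delta_i-\sum_jw_j(x_i)\Delta_j,\qquad \hat\tau^{CSC}=\frac1{n_1}\sum_i\Delta_i-\sum_j\bar w_j\Delta_j.$$

DiD replaces $\bar w_j$ by $1/n_0$. The *effective number of donors* is $n_{\rm eff}(w)=1/\sum_j\bar w_j^2$. We write $n^*_{\rm eff}$ for its maximum over all solutions.

### 3.3 Continuous covariates

Moev (2025) argues that continuous covariates generally make the adding-up constraint infeasible. In fact, affine weights add up to one at every $x$ whenever $\sum_j\omega_j=1$ and $\sum_j\alpha_j=0$. The programme is always feasible. The difficulty comes from non-negativity, and it affects many binary covariates in the same way.

## 4 Theoretical properties

Throughout, $\ell=\sqrt{2\log n_1}$, and "w.h.p." means with probability tending to one. The nuclear, Frobenius and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

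### 4.1 Data Generating Process

We keep the interactive fixed effects model

$$y_{it}=\theta_t'x_i+\lambda_t'\mu_i+\tau D_{it}+\epsilon_{it}$$

for both groups, where $D_{it}=1$ only for treated units in period $T$.

**Assumption 1 (Sampling).**

1. Treated units and donors form two independent iid samples. Their laws may differ and may depend on $n_1$.
2. The errors are iid $N(0,\sigma^2)$, with $\sigma>0$ fixed, and are independent of all covariates and loadings.
3. $T_0$ and $m$ are fixed, $n_1\to\infty$, and $\log n_0/\log n_1\to\gamma\in(0,\infty)$.

Say that a random vector $\zeta$ has *Gaussian tails with matrix* $\Omega\succ0$ if

$$\ell^{-2}\log E\exp(\ell v'\zeta)\to v'\Omega v/2\qquad\text{for every }v.$$

**Assumption 2 (Donors).** The donor path $z_j$ has Gaussian tails with matrix $\Sigma$.

**Assumption 3 (Treated Units).** We have $z_i=a+BV'x_i+\xi_i$, where $a$ and the non-zero $d\times r$ matrix $B$ are fixed. The fourth moment of $\xi_i$ is bounded, and $E[\xi_ip(x_i)]=0$ for all $p\in\mathcal P_m$. One of the following holds.

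- *Continuous design.* $K=r$ and $V=I$. The law of $x_i$ is fixed. It has a density, mean zero, variance $S$, and Gaussian tails with matrix $I$.
- *Binary design.* $x_i$ is uniform on $\{-1,1\}^K$, with $K=n_1^{o(1)}$. The $K\times r$ matrix $V$ has orthonormal columns, and its longest row has length $o(1/\ell)$.

In the continuous design, the zero mean and identity tail matrix are normalisations. The binary design describes many dummies with individually small effects. Appendix A.1 shows that the assumptions allow logistic selection on the loadings.

Our results depend on the standardised slope

$$G=\Sigma^{-1/2}B.$$

The leading case is the *Gaussian experiment*. Here $(x,\mu)$ has the same fixed normal law in both groups, $x\sim N(0,I)$, and $\operatorname{Cov}(z,x)\ne0$. The singular values $\rho_k$ of $G$ are then the canonical correlations between $x$ and $z$.

### 4.2 Full fit or few donors

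The first result needs none of Assumptions 1–3. Define

$$\Lambda=\max\Big\{\max_ip(x_i):\ p\in\mathcal P_m,\ \bar p=1,\ p(x_i)\ge0\text{ for all }i\Big\}.$$

This number depends only on the treated covariates. It equals 2 if $m=1$ and the sample is symmetric about its mean.

**Proposition 1 (Dichotomy).** *Fix treated data with an identified design. Suppose that $n_0\ge T_0$ and that the donor paths have a joint density. Then, almost surely, either CSC has full fit or every solution places average weight at least $1/\Lambda$ on a set of at most $T_0M-1$ donors. In the second case,*

$$n^*_{\rm eff}\le\Lambda^2(T_0M-1).$$

*Proof.* See Appendix B.1. ∎

The statement concerns every solution, so no tie-breaking rule avoids it.

### 4.3 The cost of polynomial weights

Let $\mathbb B$ be the closed unit ball of $\mathbb R^r$.

**Definition 2 (Donor Radius).** Let $g:\mathbb R^r\to\mathbb R^d$ be a polynomial map of degree at most $m$. Consider finite representations $g=\sum_kp_kv_k$, where the *nodes* $v_k$ lie in $\mathbb R^d$ and the polynomials $p_k$ have degree at most $m$, sum to one, and are non-negative on $\mathbb B$. Let $N_m(g)$ be the infimum of $\max_k|v_k|$. For a matrix $G$, apply this definition to $s\mapsto Gs$.

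Thus $N_m(G)$ measures how far out the donors must lie if weights of degree $m$ are to produce the slope $G$.

**Proposition 2 (Three Norms).** *For every matrix $G$,*

$$N_1(G)=\|G\|_*,\qquad N_2(G)=\|G\|_F,\qquad\lim_{m\to\infty}N_m(G)=\|G\|_{op}.$$

*For every $m\ge2$,*

$$\max\Big\{\|G\|_{op},\frac{\|G\|_F}{2\sqrt m}\Big\}\le N_m(G)\le4\|G\|_{op}+\frac{\|G\|_F}{\sqrt{\lfloor m/2\rfloor}}.$$

*Proof.* See Appendix B.2. ∎

So the degree needed to come within a constant factor of $\|G\|_{op}$ is of order $\|G\|_F^2/\|G\|_{op}^2$.

### 4.4 The donor threshold

We can now state the main result.

**Proposition 3 (Donor Threshold).** *Suppose that Assumptions 1–3 hold.*

1. *If $\gamma>N_m(G)^2$, CSC has full fit w.h.p. If $\gamma<N_m(G)^2$, it lacks full fit w.h.p.*
2. *For every $\gamma$,*
$$\frac{\log n^*_{\rm eff}}{\log n_1}\xrightarrow{p}\big(\gamma-N_m(G)^2\big)_+.$$
3. *In the continuous design with $m=1$ and $\gamma<\|G\|_*^2$, w.h.p.*
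$$n^*_{\rm eff}\le4T_0(K+1).$$
4. *If $\gamma>\|G\|_{op}^2$, then w.h.p. every $\hat g(x_i)$ lies in the convex hull of the donor paths.*

*Proof.* See Appendix B.4. ∎

The proof first transfers non-negativity on the treated sample to non-negativity on a ball of radius about $\ell$. Full fit then requires donors at standardised distance $\ell N_m(G)$. Their share of the pool is $n_1^{-N_m(G)^2+o(1)}$.

When $G$ has rank at least two, the interval $\|G\|_{op}^2<\gamma<\|G\|_*^2$ is non-empty. In that interval the regression is correctly specified and every fitted value has an exact SC, yet affine CSC cannot reproduce the regression.

### 4.5 Implicit shrinkage

For $m\le2$, write $g_w(x)=a_w+B_wx+q_w(x)$, where $q_w$ is homogeneous quadratic. Define

$$B_\gamma=\arg\min_C\Big\{\|(C-B)S^{1/2}\|_F:\ N_m(\Sigma^{-1/2}C)\le\sqrt\gamma\Big\}.$$

**Proposition 4 (Implicit Shrinkage).** *Suppose that Assumptions 1–3 hold in the continuous design, with $m\in\{1,2\}$.*

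1. *Fix $\beta\in[0,\gamma]$ and $\varepsilon>0$. W.h.p., every feasible $w$ with $n_{\rm eff}(w)\ge n_1^\beta$ satisfies*
$$N_m(\Sigma^{-1/2}B_w)\le\sqrt{\gamma-\beta}+\varepsilon.$$
2. *At the CSC solutions, $(a_w,B_w,q_w)\xrightarrow{p}(a,B_\gamma,0)$.*

*Proof.* See Appendix B.5. ∎

For $m=1$, the limit is a nuclear-norm-constrained regression of the kind studied by Yuan, Ekici, Lu and Monteiro (2007). For $m=2$, it is a generalised ridge regression. When $\Sigma$ and $S$ are identity matrices, the first soft-thresholds the singular values of $B$ and the second rescales them.

### 4.6 Estimation error of CSC and DiD

Let

$$\kappa=\min\big\{1,(\gamma-N_m(G)^2)_+\big\}.$$

In the Gaussian experiment, write the untreated value of $\Delta$ as $b_0+b'z+e$, where $e$ has mean zero and is independent of $z$.

**Proposition 5 (Treatment Effects).** *Suppose that Assumptions 1–3 hold, and select a CSC solution as a measurable function of $(x_i,z_i)_i$ and $(z_j)_j$. Fix $\varepsilon>0$.*

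1. *W.h.p., $|\hat\tau^{CSC}-\tau|\ge n_1^{-\kappa/2-\varepsilon}$.*
2. *In the continuous design with $m=1$ and $\gamma<\|G\|_*^2$, CSC is inconsistent:*
$$\liminf P\Big(|\hat\tau^{CSC}-\tau|\ge\frac{\sigma}{2\sqrt{T_0(K+1)}}\Big)\ge0.31.$$
3. *In the Gaussian experiment with $\gamma>N_m(G)^2$, a solution that maximises $n_{\rm eff}$ satisfies $|\hat\tau^{CSC}-\tau|\le n_1^{-\kappa/2+\varepsilon}$ w.h.p.*
4. *In the Gaussian experiment with $m\le2$, the slope in the least squares regression of $\hat\tau_i$ on a constant and $x_i$ converges in probability to*
$$E[ex']+b'(B-B_\gamma).$$

*Proof.* See Appendix B.6. ∎

The true effect is constant, so any non-zero limit in part 4 is spurious heterogeneity. The first term arises because CSC does not match on the donors' covariates. The second is the contribution of shrinkage, and it vanishes above the threshold.

In the Gaussian experiment, DiD is unbiased with variance proportional to $1/n_1+1/n_0$. Its error has order $n_1^{-\min(1,\gamma)/2+o(1)}$. The best CSC solution has the same exponent exactly when $\gamma\ge1+N_m(G)^2$.

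### 4.7 Discussion

Take a Gaussian experiment with two canonical correlations equal to $0.6$. Up to factors $n_1^{o(1)}$, our results give the following.

| Estimator | Donors for full fit | Donors for error $n_1^{-1/2}$ | Error when $n_0=n_1$ |
|---|---|---|---|
| Affine CSC | $n_1^{1.44}$ | $n_1^{2.44}$ | does not vanish |
| Quadratic CSC | $n_1^{0.72}$ | $n_1^{1.72}$ | $n_1^{-0.14}$ |
| Limit of the exponents as $m\to\infty$ | $n_1^{0.36}$ | $n_1^{1.36}$ | $n_1^{-0.32}$ |
| DiD | not applicable | $n_1$ | $n_1^{-0.5}$ |

Adding squares and interactions gives the estimator more parameters. Here it nevertheless restores consistency, because it lets CSC use less extreme donors.

A penalty that spreads the weights does not remove the trade-off, since Proposition 4(1) covers all feasible weights. Affine or quadratic weights with $n_0^{1-o(1)}$ effective donors must have $B_w\to0$. They lose the variation across covariates for which CSC was designed.

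## 5 Conclusion

Linking synthetic controls through affine weights replaces the convex hull condition by a stronger one. With Gaussian tails, the required donor pool depends on the sum of the singular values of the standardised slope. With continuous covariates and a smaller pool, CSC shrinks that slope and its average effect estimate is inconsistent. Quadratic weights strictly lower the threshold whenever the slope has rank at least two.

The results have limits. They identify exponents, and the omitted factors may matter at moderate sample sizes. We do not decide full fit at $\gamma=N_m(G)^2$. For $m\ge2$ or the binary design, we show below the threshold that no polynomial rate is possible, but we do not prove inconsistency. A fixed number of discrete covariates is covered by Proposition 1 only. Finding a closed form for $N_m$ when $m\ge3$ remains open.

# Appendix

## A Supplementary results and examples

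### A.1 Checking the assumptions

*Logistic selection.* Let $\zeta$ collect the covariates, loadings, errors and a selection shock. Suppose that it is normal with variance $\Omega$, and that $\operatorname{Var}(x)\succ0$. Let the treatment probability be logistic in a linear index of the loadings and the shock. The probability $\pi(\zeta)$ of belonging to either given group lies between $e^{-c(1+|\zeta|)}$ and 1 for some $c$. Therefore

$$E[\pi(\zeta)e^{\ell v'\zeta}]=e^{\ell v'E\zeta+\ell^2v'\Omega v/2}\,E\pi(\zeta+\ell\Omega v)=e^{\ell^2v'\Omega v/2+O(\ell)}.$$

In both groups, $x$ and $z$ thus have Gaussian tails, with their population variances as tail matrices. For $m=1$, Assumption 3 holds after normalising $x$, with $a+Bx$ the linear projection among treated units, provided $B\ne0$.

*Binary design.* The condition on the rows $V_k$ gives

$$\log E e^{\ell v'V'x}=\sum_k\log\cosh(\ell V_kv)=(1+o(1))\ell^2|v|^2/2.$$

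So $V'x_i$ has Gaussian tails with matrix $I$ in both designs. If donors follow the same law, with $\xi$ normal of fixed variance and independent of $x$, Assumption 2 holds with $\Sigma=BB'+\operatorname{Var}(\xi)$.

### A.2 Published results used in the proofs

**(F1) Gärtner–Ellis theorem** (Dembo and Zeitouni, 1998, Theorem 2.3.6). If $\zeta$ has Gaussian tails with matrix $I$, then for fixed $c,\varepsilon>0$ and fixed $v$,

$$P(|\zeta|\ge c\ell)\le n_1^{-c^2+o(1)},\qquad P(|\zeta/\ell-v|<\varepsilon)\ge n_1^{-|v|^2-o(1)}.$$

**(F2) Hypercontractivity** (O'Donnell, 2014, Theorems 9.22 and 10.22). A polynomial $p$ of degree at most $k$ in independent uniform signs satisfies $\|p\|_2\le e^k\|p\|_1$. The central limit theorem extends this to standard normals. For independent signs with means in $[-1/2,1/2]$, it holds with $e$ replaced by an absolute constant.

For $q=p-Ep$, we have $\|q\|_1/2\le\|q\|_2P(q\le0)^{1/2}$. It follows that

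$$P(p\le Ep)\ge e^{-2k}/4$$

for uniform signs and normals. For the biased signs, the lower bound is a constant $c_k>0$.

**(F3) The $\varepsilon$-net theorem** (Blumer et al., 1989). Consider a class of subsets of a finite set with VC dimension at most $M$, and an iid sample of size $n\ge\max(M,8/\varepsilon)$. The probability that the sample misses some member of probability greater than $\varepsilon$ is at most $2(2en/M)^M2^{-\varepsilon n/2}$. The sets $\{p<0\}$, for $p$ in a linear space of dimension $M$, form such a class.

**(F4) S-lemma** (Pólik and Terlaky, 2007). A quadratic that is non-negative on $\mathbb B$ is the sum of an everywhere non-negative quadratic and $c(1-|s|^2)$, for some $c\ge0$.

## B Proofs of main results

### B.1 Proof of Proposition 1

*Step 1: weights as probability laws.* Choose a basis $(1,\psi)$ of $\mathcal P_m$ that is orthonormal in the treated sample. Let

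$$U=\{u\in\mathbb R^{M-1}:1+u'\psi(x_i)\ge0\text{ for all }i\}.$$

This polyhedron has 0 in its interior. It is bounded, because any non-zero $u'\psi$ has sample mean zero and so takes a negative value. By the definition of $\Lambda$,

$$u\in U\implies-u/(\Lambda-1)\in U.\tag{1}$$

A feasible weight has the form $w_j=\bar w_j(1+u_j'\psi)$ with $u_j\in U$. Decompose each $u_j$ into vertices of $U$. The feasible weights are then exactly

$$w_j=E\big[\mathbf 1\{J=j\}(1+u'\psi)\big],$$

where $(J,u)$ is a random donor and vertex with $Eu=0$. In this representation, $\bar w_j=P(J=j)$.

*Step 2: duality.* Take a solution without full fit. Write $\hat g-g_w=R_0+R_1\psi$ and $R(u)=R_0+R_1u$, so that $R\not\equiv0$. The first-order condition for the projection says that the law of $(J,u)$ maximises $E[z_J'R(u)]$ subject to $Eu=0$. Linear programming duality gives an affine function $A$ with

$$z_j'R(u)\le A(u)\quad\text{for all }j\text{ and all }u\in U,\tag{2}$$

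and with equality on the support of $(J,u)$.

*Step 3: mass where $R\ne0$.* The donor hull almost surely has an interior point $z_0$. The affine function $\varphi(u)=A(u)-z_0'R(u)$ is non-negative on $U$, and positive wherever $R(u)\ne0$. It is not identically zero, so $\varphi(0)>0$. By (1), $\varphi\le\Lambda\varphi(0)$ on $U$. On the support, $R(u)=0$ implies $\varphi(u)=0$. Hence

$$\varphi(0)=E\varphi(u)\le\Lambda\varphi(0)\,P(R(u)\ne0),$$

and $P(R(u)\ne0)\ge1/\Lambda$.

*Step 4: few donors carry this mass.* The pair $(R,A)$ has $Q=(d+1)M=T_0M$ coefficients. Normalise them to lie on the unit sphere. Fix $Q$ distinct donors $j_l$ and $Q$ vertices $u_l$, which may repeat. Consider the equations

$$z_{j_l}'R(u_l)=A(u_l),\qquad l=1,\dots,Q,$$

on the open set where every $R(u_l)\ne0$. Equation $l$ has non-zero gradient in $z_{j_l}$ and involves no other donor. The solutions $(R,A,z_{j_1},\dots,z_{j_Q})$ therefore form a smooth manifold of dimension $(Q-1)+dQ-Q=dQ-1$. Its projection onto the donor paths is a null set in $\mathbb R^{dQ}$.

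There are finitely many choices of donors and vertices. Almost surely, then, for every $(R,A)$ at most $Q-1$ donors attain equality in (2) at a vertex with $R(u)\ne0$. By Step 3 they carry mass at least $1/\Lambda$. Cauchy–Schwarz gives $\sum_j\bar w_j^2\ge1/(\Lambda^2(Q-1))$. ∎

### B.2 Proof of Proposition 2

**Lemma 1.** *$N_m$ is a norm, and $\sup_{\mathbb B}|g|\le N_m(g)\le d\sup_{\mathbb B}|g|$. The same holds with $\mathbb B$ replaced by an identified treated sample and with polynomials taken in $\mathcal P_m$.*

*Proof.* Homogeneity and the lower bound are immediate. Suppose that $g$ and $g'$ have representations of radii $R,R'>0$. Mix their weights in proportions $R/(R+R')$ and $R'/(R+R')$, and divide their nodes by the same proportions. This represents $g+g'$ with radius $R+R'$.

For the upper bound, let $R=\sup|g|>0$. Place weights $(1\pm g_k/R)/(2d)$ at the points $\pm dR$ on coordinate axis $k$. ∎

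Since $\mathbb B$ is rotation invariant, we may assume that the columns $G_k$ of $G\ne0$ are orthogonal, with lengths $\rho_k$. In the lower bounds below, $Gs=\sum_kp_k(s)v_k$ is any representation with $|v_k|\le R$.

*Degree one.* If $p_k=\omega_k+\alpha_k's$, non-negativity gives $|\alpha_k|\le\omega_k$. Thus $\|G\|_*=\|\sum_kv_k\alpha_k'\|_*\le R$. Conversely, for each $\rho_k>0$, place weights $\rho_k(1\pm s_k)/(2\|G\|_*)$ at the nodes $\pm\|G\|_*G_k/\rho_k$.

*Degree two, lower bound.* By (F4),

$$p_k(s)=a_k+2b_k's+s'C_ks+c_k(1-|s|^2),\qquad\begin{pmatrix}a_k&b_k'\\b_k&C_k\end{pmatrix}\succeq0,\quad c_k\ge0.$$

Put $c=\sum_kc_k$. Comparing coefficients gives $\sum_ka_k=1-c$, $\sum_kC_k=cI$ and $G=2\sum_kv_kb_k'$. Therefore

$$\begin{aligned}\|G\|_F^2=2\sum_kb_k'G'v_k&\le2\sum_k\sqrt{a_k}\sqrt{v_k'GC_kG'v_k}\\&\le2R\sqrt{1-c}\,\Big(\sum_k\operatorname{tr}GC_kG'\Big)^{1/2}\\&=2R\sqrt{c(1-c)}\,\|G\|_F\le R\|G\|_F.\end{aligned}$$

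*Degree two, upper bound.* Define

$$q(f,s)=\tfrac12(1+f's)^2+\tfrac12(1-|s|^2),$$

which is non-negative for $s\in\mathbb B$. If $f$ is uniform on $\{-1,1\}^r$ or standard normal, then

$$Eq(f,s)=1,\qquad E[f\,q(f,s)]=s.\tag{3}$$

For each sign vector $f$, place weight $2^{-r}q(f,s)$ at $Gf$. Every node has length $\|G\|_F$.

*General lower bound.* Lemma 1 gives $R\ge\|G\|_{op}$. Let $f$ be a uniform sign vector, and let $h(f)\ge0$ have degree at most $m$ and mean one. Put $\nu=E[hf]$. Jensen's inequality, Cauchy–Schwarz and (F2) give

$$e^{|\nu|^2/2}\le E[he^{\nu'f/2}]\le\|h\|_2\,(Ee^{\nu'f})^{1/2}\le e^{m+|\nu|^2/4}.$$

Hence $|\nu|\le2\sqrt m$.

Let $\Gamma=\operatorname{diag}(\rho_k)/\|G\|_F$, so that $\Gamma f\in\mathbb B$. Then $G\Gamma=\sum_kv_kE[p_k(\Gamma f)f]'$, and

$$\|G\|_F=\|G\Gamma\|_*\le R\sum_k2\sqrt m\,Ep_k(\Gamma f)=2\sqrt m\,R.$$

*General upper bound.* Let $k=\lfloor m/2\rfloor$. Take independent standard normal vectors $f^1,\dots,f^k$ with average $\bar f$, and set $\Pi(f,s)=\prod_lq(f^l,s)$. By (3),

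$$E\Pi(f,s)=1,\qquad E[\Pi(f,s)\,G\bar f]=Gs.\tag{4}$$

These identities involve only moments of $f$ of degree at most $2k+1$.

The function $|G\bar f|$ has mean at most $\|G\|_F/\sqrt k$ and Lipschitz constant $\|G\|_{op}/\sqrt k$. By Gaussian concentration, it exceeds $R=\|G\|_F/\sqrt k+4\|G\|_{op}$ with probability at most $e^{-8k}<e^{-2(2k+1)}/4$. Choose a compact set $F$ on which $|G\bar f|\le R$ and whose complement still has probability below $e^{-2(2k+1)}/4$.

Some finitely supported law on $F$ has the Gaussian moments up to degree $2k+1$. Otherwise, a separating hyperplane would give a polynomial $p$ of at most that degree with $p>Ep$ on $F$, contrary to (F2). Under this finite law, (4) is a representation of radius at most $R$ and degree at most $2k\le m$.

*The limit.* Use (4) with uniform sign vectors. For fixed $s\in\mathbb B$, the law with density $\Pi(\cdot,s)$ makes the $f^l$ independent with mean $s$. Since $|Gf^l|=\|G\|_F$, the mean of $|G\bar f-Gs|$ under this law is at most $\|G\|_F/\sqrt k$.

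Project each node $G\bar f$ onto the ball of radius $\|G\|_{op}$. That ball contains $Gs$, so the node moves by at most $|G\bar f-Gs|$. The represented map changes by at most $\|G\|_F/\sqrt k$ on $\mathbb B$. Lemma 1 now gives $N_m(G)\le\|G\|_{op}+d\|G\|_F/\sqrt k$. ∎

### B.3 Three lemmas

Assumptions 1–3 hold from now on. Write $g_0(x)=a+BV'x$ and $v_j=\Sigma^{-1/2}z_j/\ell$.

Fix $\delta\in(0,1/2)$. For $p\in\mathcal P_m$ and $s\in\mathbb R^r$, define

$$Lp(s)=\begin{cases}E\,p\big(\ell[(1-\delta)s+\delta W/2]\big)&\text{in the continuous design},\\ p\big((1-\delta)\ell Vs\big)&\text{in the binary design}.\end{cases}$$

Here $W$ is uniform on $\mathbb B$, and in the binary design $p$ is written in multilinear form. In both cases $L$ is linear, $Lp$ has degree at most $m$, $L1=1$, and $L(V'x)=(1-\delta)\ell s$.

**Lemma 2 (Treated Sample).** *There is a deterministic sequence $A_n=n_1^{o(1)}$ such that, w.h.p.:*

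- *(a) The design is identified, and $\max_i|V'x_i|\le(1+\delta)\ell$.*
- *(b) Every $p\in\mathcal P_m$ that is non-negative on the sample satisfies $\max_ip(x_i)\le A_n\bar p$ and $\sup_{\mathbb B}|Lp|\le A_n\bar p$.*
- *(c) Every such $p$ satisfies $Lp\ge0$ on $\mathbb B$.*

*Moreover, $\max_i|(\hat g-g_0)(x_i)|$ and $\sup_{\mathbb B}|L(\hat g-g_0)|$ tend to zero in probability.*

*Proof.* The bound in (a) follows from (F1) and a union bound.

Let $\phi$ be a basis of $\mathcal P_m$ that is orthonormal under the law of $x_i$. In the binary design take the monomials, so that $|\phi|^2=M\le(K+1)^m$. In both designs $E|\phi|^4=n_1^{o(1)}$. Also, $\max_i|\phi(x_i)|$ and $\sup_{\mathbb B}|L\phi|$ are w.h.p. at most a deterministic $F_n=n_1^{o(1)}$.

The sample Gram matrix differs from $I$ by at most $E|\phi|^4/n_1$ in expected squared Frobenius norm. Its smallest eigenvalue thus exceeds $1/2$ w.h.p., which gives identification. If $p=c'\phi$ is non-negative on the sample, then

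$$|c|^2\le\frac2{n_1}\sum_ip(x_i)^2\le2\bar p\,F_n|c|.$$

This proves (b), with $A_n=2F_n^2$.

The matrix $n_1^{-1}\sum_i\xi_i\phi(x_i)'$ has mean zero and expected squared norm at most $n_1^{-1+o(1)}$. So the coefficients of $\hat g-g_0$ are $O_p(n_1^{-1/2+o(1)})$. Multiplying by $F_n$ proves the last assertion.

*Part (c), continuous design.* Consider polynomials $q$ of degree at most $m$ with $Eq(W)=0$ and $Eq(W)^2=1$. By compactness, their minima on $\mathbb B$ are uniformly negative and their gradients on $2\mathbb B$ are uniformly bounded. After centring and scaling, it follows that every polynomial of degree at most $m$ with $Eq(W)<0$ is negative on some ball of radius $\varepsilon$ centred in $\mathbb B$, where $\varepsilon>0$ depends only on $K$ and $m$.

If $Lp(s)<0$ for some $s\in\mathbb B$, then $p(\ell\,\cdot)$ is therefore negative on a ball of radius $\varepsilon\delta/2$ centred in $(1-\delta/2)\mathbb B$. Apply (F1) on a finite $\varepsilon\delta/4$-net of $(1-\delta/2)\mathbb B$. W.h.p. every such ball contains some $x_i/\ell$, which proves (c).

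*Part (c), binary design.* For $s\in\mathbb B$, put $\nu=(1-\delta)\ell Vs$. Its coordinates tend to zero uniformly in $s$. Let $P_\nu$ be the law of independent signs with means $\nu_k$. Then $Lp(s)=E_\nu p$. If this is negative, (F2) gives $P_\nu(p<0)\ge c_m$.

The log likelihood ratio against the uniform law is $Y=\sum_k\log(1+\nu_kx_k)$. Uniformly in $s$,

$$E_\nu Y=(1+o(1))|\nu|^2/2\le(1+o(1))(1-\delta)^2\log n_1,\qquad\operatorname{Var}_\nu Y=O(\log n_1).$$

Chebyshev's inequality gives $P_\nu(Y>(1-\delta)\log n_1)\to0$. For large $n_1$, it follows that

$$P(p<0)=E_\nu\big[e^{-Y}\mathbf 1\{p<0\}\big]>\tfrac12c_m\,n_1^{-(1-\delta)}.$$

Since $M=n_1^{o(1)}$, (F3) shows that w.h.p. every such set contains a sample point. ∎

For feasible $w$, define

$$h_w=\ell^{-1}\Sigma^{-1/2}Lg_w=\sum_j(Lw_j)\,v_j.$$

On the event of Lemma 2, the polynomials $Lw_j$ sum to one and are non-negative on $\mathbb B$.

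**Lemma 3 (Trade-off).** *Fix $\beta\ge0$ and $c>0$ with $c^2>\gamma-\beta$. W.h.p., every feasible $w$ with $n_{\rm eff}(w)\ge n_1^\beta$ satisfies $N_m(h_w)\le c+\delta$.*

*Proof.* Put $3\eta=c^2+\beta-\gamma>0$ and $J=\{j:|v_j|>c\}$. By (F1) and Markov's inequality, w.h.p.

$$|J|\le n_1^{\gamma-c^2+\eta},\qquad\max_j|v_j|\le\sqrt\gamma+1.$$

Cauchy–Schwarz gives

$$\sum_{j\in J}\bar w_j\le\big(|J|/n_{\rm eff}(w)\big)^{1/2}\le n_1^{-\eta}.$$

By Lemma 2(b), $\sum_{j\in J}Lw_j\le A_nn_1^{-\eta}$ on $\mathbb B$. Move the nodes in $J$ to zero. The new map has $N_m\le c$, and it differs from $h_w$ on $\mathbb B$ by at most $(\sqrt\gamma+1)A_nn_1^{-\eta}\to0$. Lemma 1 finishes the proof. ∎

**Lemma 4 (Attainment).** *Fix a $d\times r$ matrix $C$ and a number $c$ with $N_m(\Sigma^{-1/2}C)<c<\sqrt\gamma$. W.h.p., every $g\in\mathcal P_m^d$ with $\max_i|g(x_i)-a-CV'x_i|\le1$ equals $g_w$ for some feasible $w$ with $n_{\rm eff}(w)\ge n_1^{\gamma-c^2}$.*

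*Proof.* Choose $\delta,c_1,c_2$ with $(1+\delta)N_m(\Sigma^{-1/2}C)<c_1<c_2<c$.

Take a nearly optimal representation of $\Sigma^{-1/2}Cs$ and substitute $s=V'x/((1+\delta)\ell)$. By Lemma 2(a), its weights are non-negative on the sample. Multiplying the nodes by $1+\delta$ gives a representation of $\ell^{-1}\Sigma^{-1/2}CV'x$. This map differs from $\ell^{-1}\Sigma^{-1/2}g$ by $O(1/\ell)$ on the sample. The sample version of Lemma 1 therefore gives

$$\ell^{-1}\Sigma^{-1/2}g=\sum_kp_ku_k,\qquad|u_k|\le c_1,$$

where the $p_k\in\mathcal P_m$ sum to one and are non-negative on the sample.

Next choose finitely many points on the sphere of radius $c_2$, and $\varepsilon>0$, such that their convex hull contains the ball of radius $c_1+\varepsilon$ and their $\varepsilon$-balls are disjoint. Let $J_l$ contain the donors whose $v_j$ lies in ball $l$. By (F1), $|J_l|$ is binomial with mean at least $n_1^{\gamma-c_2^2-o(1)}$. So w.h.p. every $|J_l|\ge n_1^{\gamma-c^2}$.

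Each group mean $\bar v_l$ lies within $\varepsilon$ of its centre. Comparing support functions shows that the hull of these means contains the ball of radius $c_1$. Write $u_k=\sum_l\pi_{kl}\bar v_l$ as a convex combination, and set

$$w_j=\frac1{|J_l|}\sum_k\pi_{kl}\,p_k\qquad(j\in J_l).$$

Give all other donors zero weight. Then $w$ is feasible, $g_w=g$, and $\sum_j\bar w_j^2\le\max_j\bar w_j\le n_1^{c^2-\gamma}$. ∎

### B.4 Proof of Proposition 3

Write $N=N_m(G)>0$.

*Parts 1 and 2.* Suppose that $\gamma>N^2$. Apply Lemma 4 with $C=B$ and $g=\hat g$, which Lemma 2 permits. For every $c\in(N,\sqrt\gamma)$, w.h.p. CSC has full fit and $n^*_{\rm eff}\ge n_1^{\gamma-c^2}$. If $\gamma\le N^2$, the lower bound needed for part 2 is just $n^*_{\rm eff}\ge1$.

For the converse, fix $\beta\ge0$ with $\beta>\gamma-N^2$. Choose $c\in(0,N)$ with $c^2>\gamma-\beta$, and then $\delta$ with $c+2\delta<(1-\delta)N$. If $g_w=\hat g$, Lemma 2 gives

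$$h_w(s)=(1-\delta)Gs+o_p(1)\quad\text{uniformly on }\mathbb B.$$

By Lemma 1, $N_m(h_w)>c+\delta$ w.h.p. Lemma 3 then shows that w.h.p. no feasible $w$ has both $g_w=\hat g$ and $n_{\rm eff}(w)\ge n_1^\beta$.

If $\gamma<N^2$, taking $\beta=0$ completes part 1. For part 2, take any $\beta>(\gamma-N^2)_+$. With full fit, we have just shown that $n^*_{\rm eff}<n_1^\beta$. Without it, apply Proposition 1 conditionally on the treated data. The normal errors give the donor paths a density, and $\Lambda\le A_n$ by Lemma 2(b). Hence, w.h.p.,

$$n^*_{\rm eff}\le A_n^2T_0M<n_1^\beta.$$

*Part 3.* Let $\bar x$ be the treated mean, which tends to zero in probability. Suppose that $p=1+u'(x-\bar x)$ is non-negative on the sample. Lemma 2(c) gives $|u|\big((1-\delta)\ell-|\bar x|\big)\le1$. With Lemma 2(a), this yields

$$\Lambda\le1+\frac{1+\delta}{1-\delta}+o_p(1).$$

Since $\delta$ is arbitrary, $\Lambda\le2+o_p(1)$. Part 1 and Proposition 1 give $n^*_{\rm eff}\le(4+o_p(1))(T_0(K+1)-1)$, which proves the claim.

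*Part 4.* Lemma 2 gives

$$\max_i|\Sigma^{-1/2}\hat g(x_i)|/\ell\le(1+\delta)\|G\|_{op}+o_p(1).$$

The proof of Lemma 4 shows that w.h.p. the hull of the $v_j$ contains any fixed centred ball of radius below $\sqrt\gamma$. Choose $\delta$ small. ∎

### B.5 Proof of Proposition 4

Since $EW=0$,

$$h_w(s)=\text{constant}+(1-\delta)\Sigma^{-1/2}B_ws+(1-\delta)^2\ell\,\Sigma^{-1/2}q_w(s).\tag{5}$$

*Part 1.* The norm $N_m$ is invariant under $s\mapsto-s$. The odd part of $h_w$ therefore has norm at most $N_m(h_w)$. By (5) and Lemma 3, for any fixed $c>\sqrt{\gamma-\beta}$, w.h.p.

$$(1-\delta)N_m(\Sigma^{-1/2}B_w)\le c+\delta$$

for all the weights in question. Take $c$ close to $\sqrt{\gamma-\beta}$ and $\delta$ small.

*Part 2.* Lemma 3 with $\beta=0$, together with Lemma 1, bounds $h_w$ on $\mathbb B$. Its coefficients are thus bounded, and (5) shows that those of $q_w$ are $O_p(1/\ell)$.

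For fixed $\vartheta\in(0,1)$, Lemma 4 shows that $a+\vartheta B_\gamma x$ is attainable w.h.p. A solution is at least as close to $\hat g$ in the sample norm as this map is. Use Lemma 2 and the convergence of the sample Gram matrix, and let $\vartheta\uparrow1$. This gives

$$|a_w-a|^2+\|(B_w-B)S^{1/2}\|_F^2\le\|(B_\gamma-B)S^{1/2}\|_F^2+o_p(1).\tag{6}$$

By part 1 with $\beta=0$, $B_w$ lies within $o_p(1)$ of the compact convex set that defines $B_\gamma$. Every $C$ in that set satisfies the projection inequality

$$\|(C-B)S^{1/2}\|_F^2\ge\|(B_\gamma-B)S^{1/2}\|_F^2+\|(C-B_\gamma)S^{1/2}\|_F^2.$$

Combining this with (6) gives $a_w\xrightarrow{p}a$ and $B_w\xrightarrow{p}B_\gamma$. ∎

### B.6 Proof of Proposition 5

*Parts 1 and 2.* Condition on all covariates, loadings and pre-treatment errors. The weights are then fixed, and $\hat\tau^{CSC}-\tau$ is normal with variance

$$\sigma^2\big(1/n_1+1/n_{\rm eff}(w)\big).$$

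For a given variance, a normal law puts the most mass on an interval centred at zero when its mean is zero.

By Proposition 3(2), the variance is w.h.p. at least $\sigma^2n_1^{-\kappa-\varepsilon}$. On that event, the conditional probability of an error below $n_1^{-\kappa/2-\varepsilon}$ is $O(n_1^{-\varepsilon/2})$. This proves part 1.

In part 2, Proposition 3(3) bounds the variance below by $\sigma^2/(4T_0(K+1))$ w.h.p. The claim follows because a standard normal exceeds one in absolute value with probability above $0.31$.

*Part 3.* In the Gaussian experiment,

$$\hat\tau_i-\tau=b'\big(z_i-g_w(x_i)\big)+e_i-\sum_jw_j(x_i)e_j.\tag{7}$$

The donor residuals $e_j$ are iid and independent of the treated data and the weights. Under full fit, the first term of (7) averages to zero over $i$, because $\mathcal P_m$ contains the constants. The second averages to $O_p(n_1^{-1/2})$. The average of the third has conditional mean zero and conditional variance $\operatorname{Var}(e)/n^*_{\rm eff}$. Parts 1 and 2 of Proposition 3 give the result.

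*Part 4.* By Proposition 4(2), the regression slope of the first term of (7) tends to $b'(B-B_\gamma)$. That of the second tends to $E[ex']$.

For the third, work on the event of Lemma 2. By equivalence of norms, each coefficient of a polynomial of degree at most two that is non-negative on $\mathbb B$ is bounded by a constant times its integral over $\mathbb B$. Since the $Lw_j$ sum to one, their absolute coefficients have a bounded sum over $j$.

As in (5), the linear and quadratic coefficients of $w_j$ equal those of $Lw_j$ divided by $(1-\delta)\ell$ and $(1-\delta)^2\ell^2$, respectively. Each non-constant coefficient of $\sum_jw_je_j$ therefore has conditional mean zero and conditional variance $O(\ell^{-2})$. The regression slope of the third term tends to zero in probability. ∎
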